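# OPTIMAL IMPULSE TIMES FOR DISTRIBUTED PARAMETER SYSTEMS AND NORM CONTINUITY OF THE SEMIGROUP

Claude

*Autonomous unpublished manuscript*

Impulse control of semilinear evolution equations with convex end point constraints is studied. The conditions on the impulse times in the maximum principle of Yong and Zhang are shown to fail for a transport equation. On a Hilbert space, under boundedness and continuity hypotheses on the data, they hold for all finite codimensional problems if and only if the semigroup is norm continuous for positive times. For problems with a surjective linearised constraint, the exact criterion is a weaker recurrence property.

## 1. Introduction

A maximum principle for impulse controls has to say when the impulses occur. In finite dimensions such conditions are well established [1, 14]. In infinite dimensions with end point constraints, a nontrivial costate is usually obtained from a finite codimensionality condition; see [5, 9] and, for recent developments, [10, 11]. Yong and Zhang [15] brought the two subjects together. They let the impulses contribute to the finite codimensionality condition, and stated two inequalities for the optimal impulse times, for an arbitrary $C_0$-semigroup. Derivatives with respect to switching and reset times were later computed in [13], for problems without a terminal constraint.

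The purpose of this paper is to determine the semigroups for which those inequalities are true. They are not true in general: Example 2.4 contradicts [15, Theorem 2.1] with two smooth impulses for a transport equation. Impulses may span the state space at the optimal times and fail to do so at nearby times. The times are then locked, and the linearised problem does not detect this. To our knowledge this obstruction has not been noticed before.

The obstruction is measured by
$$\mu(h)=\int_0^1\|e^{A(t+h)}-e^{At}\|\,dt .\tag{1.1}$$
Let the state space be a Hilbert space and let the data satisfy (H1)–(H4) below. We prove that the inequalities hold for all finite codimensional problems exactly when $\lim_{h\downarrow0}\mu(h)=0$. They hold for all problems with a surjective linearised constraint exactly when $\liminf_{h\downarrow0}\mu(h)=0$. The sufficiency statements are proved in every Banach space.

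For sufficiency we run the iteration of Graves [6] with the impulse times as parameters. We use spike variations of the kind introduced in [8], and then Brouwer's theorem, as in [7]. For necessity we start from the Plancherel argument behind the resolvent characterisation of norm continuity [4, 16]. We show that a bounded perturbation of the generator contains infinitely many harmonic oscillators, and use these to lock the impulse times.

## 2. Control problem

We make the following assumptions.

**(H1)** $X$ is a real Banach space, $K\subset X$ is a closed convex cone, $\Omega\subset X\times X$ is closed and convex, $U$ is a separable metric space and $T>0$.

**(H2)** $A$ generates a $C_0$-semigroup $S(t)=e^{At}$ on $X$.

**(H3)** The maps $f:[0,T]\times X\times U\to X$ and $f^0:[0,T]\times X\times U\to\mathbb R$ are Fréchet differentiable in $x$. They and their derivatives $f_x,f^0_x$ are jointly norm continuous. The maps $f_x$, $f_x^0$, $f(t,0,u)$ and $f^0(t,0,u)$ are bounded.

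**(H4)** $\ell:[0,T]\times X\to\mathbb R$ is $C^1$. On $[0,T]\times K$ it has a positive infimum, tends to infinity with $|\xi|$ uniformly in $t$, and satisfies $\ell(t,\xi+\xi')<\ell(t,\xi)+\ell(t,\xi')$.

Hypothesis (H3) is stronger than its counterpart in [15]; see Remark 2.7. A control consists of an element $u(\cdot)$ of the set $\mathcal U$ of measurable maps $[0,T]\to U$, and of finitely many impulses $\xi_j\in K$ at times $0\le\tau_1\le\tau_2\le\dots\le T$. The state satisfies
$$x(t)=S(t)x(0^-)+\int_0^tS(t-s)f(s,x(s),u(s))\,ds+\sum_{\tau_j\le t}S(t-\tau_j)\xi_j .\tag{2.1}$$

**Problem CI.** Subject to (2.1) and $(x(0^-),x(T))\in\Omega$, minimise
$$J=\int_0^Tf^0(s,x(s),u(s))\,ds+\sum_j\ell(\tau_j,\xi_j).$$

Let $(\bar x,\bar u,\bar\xi)$ be an optimal triplet, with cost $\bar J$ and impulses $(\bar\tau_j,\bar\xi_j)$, $1\le j\le m$. By (H4) the times $\bar\tau_j$ are distinct. Put $\bar x_0=\bar x(0^-)$ and $\bar x_1=\bar x(T)$, and let $G(t,s)$ be the evolution operator of $A+f_x(t,\bar x(t),\bar u(t))$. For $R>0$, let $\mathcal M_R$ consist of the vectors
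$$G(T,0)(x_0-\bar x_0)-(x_1-\bar x_1)+\sum_jG(T,\bar\tau_j)(\xi_j-\bar\xi_j)+\int_0^TG(T,s)[f(s,\bar x,u)-f(s,\bar x,\bar u)]\,ds,\tag{2.2}$$
where $u\in\mathcal U$, $(x_0,x_1)\in\Omega$, $\xi_j\in K$, and $|x_0-\bar x_0|,|x_1-\bar x_1|,|\xi_j-\bar\xi_j|\le R$.

The triplet is **finite codimensional** if some $\overline{\rm co}\,\mathcal M_R$ contains a ball of a closed affine subspace of finite codimension. It is **regular** if some $\overline{\rm co}\,\mathcal M_R$ contains a neighbourhood of $0$. The union of the sets $\mathcal M_R$ is a translate of the set $\mathcal R+\sum G(T,\bar\tau_j)K-Q$ of [15]. We use bounded variations, as does the proof in [15], so that a subspace does not qualify merely by being dense.

Let $H(t,x,u)=\psi^0f^0(t,x,u)+\langle\psi(t),f(t,x,u)\rangle$. A **multiplier** is a pair $(\psi^0,\psi(\cdot))\ne0$ with $\psi^0\le0$ that satisfies the following conditions, which are (2.19)–(2.22) of [15]:
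$$\psi(t)=S(T-t)^*\psi(T)+\int_t^TS(s-t)^*H_x(s,\bar x(s),\bar u(s))\,ds\quad\text{(weak* integral)},\tag{2.3}$$
$$H(t,\bar x(t),\bar u(t))=\max_{u\in U}H(t,\bar x(t),u)\quad\text{almost everywhere},\tag{2.4}$$
$$\langle\psi(\bar\tau_j)+\psi^0\ell_\xi(\bar\tau_j,\bar\xi_j),\xi\rangle\le0,\qquad \xi\in K,\ 1\le j\le m,\tag{2.5}$$
$$\langle\psi(0),x_0-\bar x_0\rangle-\langle\psi(T),x_1-\bar x_1\rangle\le0,\qquad(x_0,x_1)\in\Omega.\tag{2.6}$$

Call $j$ **movable** if $0<\bar\tau_j<T$, $\bar\xi_j\in\mathcal D(A)$, and at least one of the limits $u_j^\pm=\bar u(\bar\tau_j\pm0)$ exists. With $x_j^+=\bar x(\bar\tau_j)$ and $x_j^-=x_j^+-\bar\xi_j$, set
$$\Theta_j(u,u')=H(\bar\tau_j,x_j^+,u)-H(\bar\tau_j,x_j^-,u')+\langle\psi(\bar\tau_j),A\bar\xi_j\rangle-\psi^0\ell_\tau(\bar\tau_j,\bar\xi_j).$$
The **timing conditions** at $j$ are
$$\Theta_j(u_j^+,u_j^+)\ge0\quad\text{if }u_j^+\text{ exists},\tag{2.7}$$
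$$\Theta_j(u_j^-,u_j^-)\le0\quad\text{if }u_j^-\text{ exists}.\tag{2.8}$$
These are (2.23)–(2.24) of [15], with the integral of $H_x$ paired with $\bar\xi_j$, as in [15, (3.76)], and then evaluated.

Our results are the following.

**Theorem 2.1.** (Maximum Principle) *Let (H1)–(H4) hold, and let $I$ be a set of movable indices of an optimal triplet. Assume one of the following:*

*(i) $\lim_{h\downarrow0}\mu(h)=0$ and the triplet is finite codimensional;*

*(ii) $\liminf_{h\downarrow0}\mu(h)=0$ and the triplet is regular;*

*(iii) the triplet is finite codimensional even when $\xi_j=\bar\xi_j$, $j\in I$, is imposed in (2.2).*

*Then some multiplier satisfies (2.7)–(2.8) for all $j\in I$. It also satisfies $\Theta_j(u_j^+,u_j^-)=0$ for those $j\in I$ at which both limits exist.*

**Theorem 2.2.** *Let $A$ generate a $C_0$-semigroup on a real Hilbert space $X$.*

*(a) If $\limsup_{h\downarrow0}\mu(h)>0$, there is a problem satisfying (H1)–(H4) whose unique optimal triplet is finite codimensional and has two impulses, both movable, while no multiplier satisfies (2.7) at both.*

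*(b) If $\liminf_{h\downarrow0}\mu(h)>0$, there is a problem satisfying (H1)–(H4) whose unique optimal triplet is regular and has one impulse, which is movable, while no multiplier satisfies (2.7).*

*In both cases $U$ is a point, $f^0=0$, $f$ is linear in $x$, and $f$ and $\ell$ are $C^\infty$.*

By (3.2) below and dominated convergence, $\lim_{h\downarrow0}\mu(h)=0$ is equivalent to norm continuity of $S(t)$ for $t>0$. The two theorems therefore give an exact answer.

**Corollary 2.3.** *Fix a generator $A$ on a real Hilbert space, and let the other data range over (H1), (H3) and (H4). Every finite codimensional optimal triplet has a multiplier satisfying the timing conditions at all movable indices if and only if $e^{At}$ is norm continuous for $t>0$. Every regular optimal triplet has such a multiplier if and only if $\liminf_{h\downarrow0}\mu(h)=0$.*

**Example 2.4.** Let $X=L^2(\mathbb R/2\mathbb Z)$, $S(t)x=x(\cdot-t)$ and $T=2$. Let $K$ be the subspace of functions supported in $[0,1]$. Take $U$ to be a point, $f=0$, $f^0=0$ and
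$$\ell(t,\xi)=(t-1)^2+\sqrt{1+|\xi|^2}.$$
Fix a smooth function $\phi$ on the circle that lies in $K$, is positive on $(0,1)$, and has norm $1/2$. Let $\Omega=\{(0,\bar x_1)\}$, where $\bar x_1=S(3/2)\phi+S(1/2)\phi$.

The target is $1$-periodic and positive almost everywhere. One impulse cannot reach it. Two impulses can do so only if their supports tile the circle at time $T$, that is, if $\tau_2=\tau_1+1$. Both then have norm $1/2$, and the cost is $(\tau_1-1)^2+\tau_1^2+\sqrt5$. Three or more impulses cost at least $3>1/2+\sqrt5$. Hence the optimum is
$$\bar\tau_1=1/2,\qquad\bar\tau_2=3/2,\qquad\bar\xi_1=\bar\xi_2=\phi.$$
It is regular, because $S(3/2)K\oplus S(1/2)K=X$.

By (2.5), $\psi(\bar\tau_j)$ equals $-2\psi^0\phi/\sqrt5$ on $(0,1)$. If $\psi^0=0$, this forces $\psi(T)=0$, so $\psi^0<0$. Since $A\phi=-\phi'$ lies in $K$ and is orthogonal to $\phi$, we obtain
$$\Theta_1=\psi^0<0,\qquad\Theta_2=-\psi^0>0.$$
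Thus every multiplier violates (2.7) at $j=1$ and (2.8) at $j=2$.

**Remark 2.5.** Example 2.4 and the problems of Theorem 2.2 satisfy all the hypotheses of [15, Theorem 2.1]. The gap in that proof concerns the remainder in [15, (3.13)]. It tends to zero as $\rho\to0$ for fixed $\varepsilon$, but is later used with $\rho=\varepsilon^{1/4}$. Under our hypotheses, case (iii) with $I=\emptyset$ recovers the other conclusions of [15] for every semigroup.

**Remark 2.6.** All three possible behaviours of $\mu$ occur.

- For analytic semigroups and compact semigroups, $\mu(h)\to0$.
- Suppose that $A$ is skew-adjoint and has eigenvalues $is_n$ with $0<s_n\uparrow\infty$ and $s_{n+1}\le Cs_n$. For every small $h$, some $s_nh$ lies in $[\pi/C,\pi]$, so $\liminf\mu>0$. This covers the Dirichlet wave and Schrödinger equations on bounded domains. The nilpotent shift on $L^2(0,1)$ has $\mu\ge1$, so eventual norm continuity does not help.
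- For $A={\rm diag}(i\,n!)$ we have $\mu(2\pi/N!)\le2\pi/N$ and $\mu(\pi/N!)=2$. The timing conditions then hold for all regular triplets, but not for all finite codimensional ones.

**Remark 2.7.** Jumps in $t$ are allowed in [15]. They must be excluded if one multiplier is to satisfy both timing conditions, even in finite dimensions. In $\mathbb R^2$, with $x=(y,z)$, take $A=0$, $f=(0,y)$, $f^0={\rm sgn}(t-1)y$, $K=\mathbb R\times\{0\}$ and $\ell=4+\sqrt{1+|\xi|^2}$. Steer from $0$ to $(1,1)$ in time $2$. Each impulse adds more than $4$ to $J$, so the single impulse $(1,0)$ at time $1$, of cost $5+\sqrt2$, is optimal. The one-sided conditions of [15] read $\psi_2+\psi^0\ge0\ge\psi_2-\psi^0$. Together with (2.5), they force $(\psi^0,\psi)=0$.

## 3. Proof of the maximum principle

We begin with notation and then prove three lemmas. Let $Z=X\times\mathbb R$, $\mathbf S(t)=S(t)\oplus1$ and $\mathbf f=(f,f^0)$.

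For a bounded measurable $g:[0,T]\to\mathcal L(Z)$, let $\Gamma_g$ be the strongly continuous evolution operator determined by
$$\Gamma_g(t,s)z=\mathbf S(t-s)z+\int_s^t\Gamma_g(t,r)g(r)\mathbf S(r-s)z\,dr .\tag{3.1}$$
It gives the usual variation of constants formula [2]. Put $\bar g(s)=\mathbf f_x(s,\bar x(s),\bar u(s))$, regarded as an operator on $Z$, and $\mathbf G(s)=\Gamma_{\bar g}(T,s)$. For uniformly bounded $g$, Gronwall's inequality gives $\sup\|\Gamma_g-\Gamma_{\bar g}\|\le C\|g-\bar g\|_{L^1}$.

The semigroup law yields
$$\|S(t+h)-S(t)\|\le\frac{C\mu(h)}{\min(t,1)},\qquad\mu(kh)\le Ck\,\mu(h),\tag{3.2}$$
for $t$ in a bounded interval of $(0,\infty)$ and integers $1\le k\le1/h$. In particular $\int_0^T\|S(t+h)-S(t)\|\,dt\le C\mu(h)$. Hence (3.1) implies, for $j\in I$ and small $|h|$,
$$\|\mathbf G(\bar\tau_j+h)-\mathbf G(\bar\tau_j)\|\le C(|h|+\mu(|h|)).\tag{3.3}$$

Next we describe the time shifts. Let $\mathcal C$ be the closed convex cone of all $h\in\mathbb R^m$ such that $h_j=0$ for $j\notin I$, $h_j\le0$ unless $\bar u(\bar\tau_j+0)$ exists, and $h_j\ge0$ unless $\bar u(\bar\tau_j-0)$ exists. When only one limit exists, both symbols $u_j^\pm$ will denote it.

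For small $h\in\mathcal C$, put $\tau_j=\bar\tau_j+h_j$ and
$$E_j=[\min(\tau_j,\bar\tau_j),\max(\tau_j,\bar\tau_j)),\qquad E=\textstyle\bigcup_jE_j.$$
Given $u\in\mathcal U$, let $u_h$ equal $u_j^-$ on $E_j$ if $h_j>0$, $u_j^+$ on $E_j$ if $h_j<0$, and $u$ outside $E$.

The remaining variables are $w=(v,u)$, where
$$v=(x_0,x_1,\xi_1,\dots,\xi_m,c)\in V=\Omega\times K^m\times[0,\infty).$$
The metric $d(w,w')=|v-v'|+{\rm meas}\{u\ne u'\}$ is complete [3]. Let $\bar w=(\bar v,\bar u)$ correspond to the optimal triplet, with $c=0$. Let $x(\cdot\,;h,w)$ solve (2.1) with initial state $x_0$, control $u_h$ and impulses $(\tau_j,\xi_j)$, and let $J(h,w)$ be its cost. Define
$$\Phi(h,w)=\big(x(T;h,w)-x_1,\ J(h,w)+c-\bar J\big).$$
Optimality implies that
$$\Phi\text{ takes no value in }\{0\}\times(-\infty,0).\tag{3.4}$$
By Gronwall's inequality (compare [15, Lemma 3.1]), $\Phi$ is continuous, and
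$$\sup_t\Big|x(t;h,w)-\bar x(t)+\sum_j{\rm sgn}(h_j)\chi_{E_j}(t)\bar\xi_j\Big|\to0\quad\text{as }(h,w)\to(0,\bar w).\tag{3.5}$$

The linearisation of $\Phi$ consists of the two maps
$$\begin{aligned}\Lambda(w)={}&\mathbf G(0)(x_0-\bar x_0,0)+(\bar x_1-x_1,c)+\sum_j\mathbf G(\bar\tau_j)\big(\xi_j-\bar\xi_j,\langle\ell_\xi(\bar\tau_j,\bar\xi_j),\xi_j-\bar\xi_j\rangle\big)\\&+\int_0^T\mathbf G(s)[\mathbf f(s,\bar x,u)-\mathbf f(s,\bar x,\bar u)]\,ds\end{aligned}$$
and $Lh=-\sum_{j\in I}h_j\mathbf G(\bar\tau_j)\mathbf a_j$, where
$$\mathbf a_j=\big(A\bar\xi_j,-\ell_\tau(\bar\tau_j,\bar\xi_j)\big)+\mathbf f(\bar\tau_j,x_j^+,u_j^+)-\mathbf f(\bar\tau_j,x_j^-,u_j^-).$$
The $X$-component of $\Lambda(w)$ is (2.2).

**Lemma 3.1.** *As $h\to0$ in $\mathcal C$, we have $\Phi(h,\bar w)=Lh+o(|h|)$.*

PROOF: Write $x=x(\cdot\,;h,\bar w)$, and let $\beta_j=\max(\tau_j,\bar\tau_j)$. Append the accumulated cost to each state, and let $y(t)\in Z$ be the difference between the perturbed and the optimal extended states. Put $g=0$ on $E$, and $g(s)=\int_0^1\mathbf f_x(s,\bar x+\sigma(x-\bar x),\bar u)\,d\sigma$ elsewhere. For $t\notin E$,
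$$y(t)=\int_0^t\mathbf S(t-s)g(s)y(s)\,ds+\sum_{\beta_j\le t}\mathbf S(t-\beta_j)b_j,$$
where
$$\begin{aligned}b_j={}&\mathbf S(\beta_j-\tau_j)(\bar\xi_j,\ell(\tau_j,\bar\xi_j))-\mathbf S(\beta_j-\bar\tau_j)(\bar\xi_j,\ell(\bar\tau_j,\bar\xi_j))\\&+\int_{E_j}\mathbf S(\beta_j-s)[\mathbf f(s,x,\bar u_h)-\mathbf f(s,\bar x,\bar u)]\,ds .\end{aligned}$$
Since $g$ vanishes on $E$, it follows that $\Phi(h,\bar w)=y(T)=\sum_j\Gamma_g(T,\beta_j)b_j$.

Suppose that $h_j>0$. By (3.5), uniformly on $E_j$, the pair $(x,\bar u_h)$ tends to $(x_j^-,u_j^-)$ and $(\bar x,\bar u)$ tends to $(x_j^+,u_j^+)$. For $h_j<0$ the two limits are exchanged. Since $\bar\xi_j\in\mathcal D(A)$, in either case $b_j=-h_j\mathbf a_j+o(|h_j|)$. Finally, $g\to\bar g$ in $L^1$, so $\Gamma_g(T,\beta_j)\to\mathbf G(\bar\tau_j)$ strongly. ∎

Call $V'\subset V$ a **test set** if it is closed, bounded and convex and contains $\bar v$. In case (iii), we require in addition that its $\xi_j$-components, $j\in I$, span a finite dimensional space. The test sets are directed by inclusion and cover $V$. Put $\nu(h)=|h|+\sum_j\mu(|h_j|)$ in cases (i) and (ii), and $\nu(h)=|h|$ in case (iii).

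The next lemma is the only one that uses $\mu$.

**Lemma 3.2.** *Let $V'$ be a test set, $W'=V'\times\mathcal U$, $R'={\rm diam}\,V'+T$ and $\varepsilon>0$. There is a $\delta\in(0,1)$ with the following property. Suppose that*

- *$P\subset\mathcal C$ is compact, and $\nu\le\delta$ on $P$;*
- *$w:P\to W'$ is continuous, and $d(w(h),\bar w)\le\delta$;*
- *$w^1,\dots,w^n\in W'$, and $\theta_1,\dots,\theta_n$ is a continuous partition of unity on $P$.*

*Then for each $\lambda\in(0,\delta]$ there is a continuous $w':P\to W'$ such that $d(w'(h),w(h))\le R'\lambda$ and*
$$\Big|\Phi(h,w'(h))-\Phi(h,w(h))-\lambda\sum_i\theta_i(h)\Lambda(w^i)\Big|\le\varepsilon\lambda,\qquad h\in P.\tag{3.6}$$

PROOF: Let $\Lambda_h$ be $\Lambda$ with $E$ removed from the domain of integration. We first show that, for $w,w'\in W'$,
$$\Phi(h,w')-\Phi(h,w)=\Lambda_h(w')-\Lambda_h(w)+o(1)\,d(w,w')\tag{3.7}$$
as $\nu(h)\to0$ and $w,w'\to\bar w$.

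Let $x,x'$ be the two trajectories, and put $g(s)=\int_0^1\mathbf f_x(s,x+\sigma(x'-x),u_h)\,d\sigma$. By variation of constants, the left side of (3.7) equals
$$\begin{aligned}&\Gamma_g(T,0)(x_0'-x_0,0)+(x_1-x_1',c'-c)+\sum_j\Gamma_g(T,\tau_j)\big(\xi_j'-\xi_j,\ \ell(\tau_j,\xi_j')-\ell(\tau_j,\xi_j)\big)\\&\qquad+\int_{[0,T]\setminus E}\Gamma_g(T,s)[\mathbf f(s,x',u')-\mathbf f(s,x',u)]\,ds .\end{aligned}$$
By (3.5) and dominated convergence, $g\to\bar g$ in $L^1$. We may therefore replace $\Gamma_g(T,\cdot)$ by $\mathbf G$, with error $o(1)d(w,w')$. The same bound holds for linearising $\ell$ at $(\bar\tau_j,\bar\xi_j)$. It also holds for replacing $x'$ by $\bar x$ in the integrand, which vanishes where $u=u'$.

It remains to replace $\mathbf G(\tau_j)$ by $\mathbf G(\bar\tau_j)$ for $j\in I$. In cases (i) and (ii) this is justified by (3.3). In case (iii) these operators act on a fixed finite dimensional space, where strong convergence is norm convergence. This proves (3.7).

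Now write $w(h)=(v(h),u(h))$ and $w^i=(v^i,u^i)$. Set
$$v'(h)=(1-\lambda)v(h)+\lambda\sum_i\theta_i(h)v^i.$$
For an integer $N$, let $F_i(h)$ be the set of $t\in[0,T]$ for which the fractional part of $Nt/T$ lies in
$$\Big[\lambda\sum_{l<i}\theta_l(h),\ \lambda\sum_{l\le i}\theta_l(h)\Big).$$
Let $u'(h)$ equal $u^i$ on $F_i(h)$, and $u(h)$ off these sets. Then $w'=(v',u')$ is continuous, and $d(w',w)\le R'\lambda$.

For $q\in L^1(0,T;Z)$, the integral $\int(\chi_{F_i(h)}-\lambda\theta_i(h))q\,ds$ tends to zero as $N\to\infty$, uniformly in $h$. This is clear for continuous $q$. By approximation it holds uniformly for $q$ in any compact subset of $L^1$. Apply it to the functions
$$\chi_{[0,T]\setminus E}\,\mathbf G(\cdot)[\mathbf f(\cdot,\bar x,u^i)-\mathbf f(\cdot,\bar x,u(h))],$$
which depend continuously on $h\in P$. For large $N$ we find that $\Lambda_h(w')-\Lambda_h(w)$ is within $\varepsilon\lambda/3$ of
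$$\lambda\Big[\sum_i\theta_i\Lambda_h(w^i)-\Lambda_h(w)\Big].$$
Since $|\Lambda_h(w)|\le C\delta$ and $|\Lambda_h(w^i)-\Lambda(w^i)|\le C\delta$, (3.6) follows from (3.7) when $\delta$ is small. ∎

For a test set $V'$, define
$$\mathcal N(V')=\overline{\rm co}\,\{\Lambda(w)+Lk:\ w\in V'\times\mathcal U,\ k\in\mathcal C,\ |k|\le1\}.$$
The following alternative is obtained by the finite codimensionality argument of [5, 9].

**Lemma 3.3.** *Either some nonzero $p\in Z^*$ is nonpositive on $\Lambda(V\times\mathcal U)$ and on $L\mathcal C$, or some $\mathcal N(V')$ contains a ball $\{|z|\le\kappa\}$ with $\kappa>0$.*

PROOF: Suppose that the second statement fails. For each test set $V'$ and integer $n\ge1$, separation gives a unit functional that is at most $1/n$ on $\mathcal N(V')$. These functionals form a net, and a subnet $p_\alpha$ converges weakly* to some $p$. Since $\Lambda(\bar w)=0$, the limit has the required signs.

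Assume that $p=0$. In each of the three cases there is a test set $V_0$ such that the $X$-components of $\Lambda(V_0\times\mathcal U)$ have a closed convex hull containing $z_0+\{y\in Y:|y|\le r\}$. Here $r>0$ and $Y$ is a closed subspace of finite codimension. The set $\Lambda(V_0\times\mathcal U)$ is bounded and $p_\alpha(0,1)\to0$. Hence
$$r\,\|p_\alpha|_{Y\times\{0\}}\|\le o(1)-p_\alpha(z_0,0)\to0 .$$
Also $p_\alpha\to0$ in norm on a finite dimensional complement of $Y\times\{0\}$. This contradicts $\|p_\alpha\|=1$. ∎

COMPLETION OF THE PROOF OF THEOREM 2.1: We first exclude the second alternative of Lemma 3.3. Suppose that it holds for $V'$ and $\kappa$.

*Cases (i) and (iii).* Take $\delta$ from Lemma 3.2 with $\varepsilon=\kappa/4$. For small $\rho>0$, put $P=\{h\in\mathcal C:|h|\le\rho\}$ and
$$\lambda_n=2^{-n}\kappa^{-1}\Big(\rho^2+\max_P|\Phi(h,\bar w)-Lh|\Big),\qquad n\ge0.$$
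By Lemma 3.1, $\sum\lambda_n=o(\rho)$. Fix $\rho$ so that $\nu\le\delta$ on $P$ and $(1+R')\sum\lambda_n\le\min(\delta,\rho)$.

Starting from $w_0=\bar w$ and $k_0=0$, we construct continuous maps $w_n:P\to W'$ and $k_n:P\to\mathcal C$ such that
$$e_n(h)=(0,-\rho^2)-\Phi(h,w_n(h))+Lh-Lk_n(h)$$
satisfies $|e_n|\le\kappa\lambda_n$. Suppose that this holds for $n$. The continuous map $e_n/\lambda_n$ takes values in $\mathcal N(V')$. Approximate it locally by finite convex combinations and glue these with a partition of unity. This gives $\theta_i$, $w^i$ and $k^i\in\mathcal C$, with $|k^i|\le1$, such that
$$\Big|e_n(h)/\lambda_n-\sum_i\theta_i(h)\big(\Lambda(w^i)+Lk^i\big)\Big|\le\kappa/4,\qquad h\in P.$$
Obtain $w_{n+1}$ from Lemma 3.2 with $\lambda=\lambda_n$, and put $k_{n+1}=k_n+\lambda_n\sum\theta_ik^i$. Then $|e_{n+1}|\le\kappa\lambda_n/2=\kappa\lambda_{n+1}$. The choice of $\rho$ keeps every $w_n$ within $\delta$ of $\bar w$.

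The maps converge uniformly to continuous maps $w$ and $k$, and $k(P)\subset P$. By Brouwer's theorem, $k(h)=h$ for some $h$. At this point $\Phi(h,w(h))=(0,-\rho^2)$, which contradicts (3.4).

*Case (ii).* Enlarge $V'$ and decrease $\kappa$ so that the closed convex hull of the $X$-components of $\Lambda(W')$ also contains the ball of radius $\kappa$ in $X$. Let $C_0=\sup|\Lambda(W')|$. Choose $\varepsilon\le\kappa/4$ with
$$3\varepsilon+6\varepsilon(C_0+\varepsilon)/\kappa<\kappa.\tag{3.8}$$
There are a convex combination $z$ of points of $\Lambda(W')$ and a rational vector $r\in\mathcal C$ such that $|z+Lr+(0,\kappa)|\le\varepsilon$. By (3.2) and rationality, $\nu(\rho r)\to0$ along some sequence $\rho\downarrow0$. Take $\rho$ far along this sequence, and let $P$ be the single point $h=\rho r$. Lemmas 3.1 and 3.2, with $\lambda=\rho$, give $w_0$ such that
$$d(w_0,\bar w)\le R'\rho,\qquad|\Phi(h,w_0)+(0,\kappa\rho)|\le3\varepsilon\rho .$$
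Now iterate as before in the $X$-component only, without $k$, and with $\lambda_n=3\cdot2^{-n}\varepsilon\rho/\kappa$. The limit $w$ makes the $X$-component of $\Phi(h,w)$ zero. Each step changes the last component by at most $(C_0+\varepsilon)\lambda_n$, so by (3.8) it stays negative. This again contradicts (3.4).

Hence the functional $p$ of Lemma 3.3 exists. Define $(\psi(t),\psi^0)=\mathbf G(t)^*p$; the last component does not depend on $t$. Equation (2.3) follows from (3.1). In the inequality $p(\Lambda(w))\le0$, vary $c$, the impulses and $(x_0,x_1)$ separately. This gives $\psi^0\le0$, (2.5) and (2.6). Varying $u$ gives (2.4), by Lebesgue points and the separability of $U$.

The inequality $p(Lh)\le0$ says that $\sum_{j\in I}h_j\Theta_j(u_j^+,u_j^-)\ge0$ on $\mathcal C$. If only one limit exists at $j$, this is the required condition. If both exist, then $\Theta_j(u_j^+,u_j^-)=0$. The function $\psi$ is bounded and weak* continuous, so (2.4) shows that $u_j^\pm$ maximises $H(\bar\tau_j,x_j^\pm,\cdot)$. Therefore
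$$\Theta_j(u_j^+,u_j^+)\ge\Theta_j(u_j^+,u_j^-)=0\ge\Theta_j(u_j^-,u_j^-).\qquad∎$$

## 4. Construction of the counterexamples

In this section $X$ is a Hilbert space. We may move a multiple of the identity from $A$ into $f$, since this affects neither the problem nor the assumptions of Theorem 2.2. So assume that $\|S(t)\|\le Me^{-t}$, where $M\ge1$. On the complexification of $X$, put
$$\mathsf R_s=(is-A)^{-1},\qquad\Sigma_\delta=\{s>0:\|\mathsf R_s\|>\delta\}.$$
Then $\|\mathsf R_{-s}\|=\|\mathsf R_s\|\le M$.

Part (a) of the first lemma is You's theorem [16]. We use a Plancherel argument as in [4], which also yields (b).

**Lemma 4.1.** *(a) If $\limsup_{h\downarrow0}\mu(h)>0$, some $\Sigma_\delta$ is unbounded.*

*(b) If $\liminf_{h\downarrow0}\mu(h)>0$, there is a $\delta>0$ such that, for every small $h>0$, some $s\in\Sigma_\delta$ satisfies $|\sin sh|>2\delta$.*

PROOF: By Plancherel's theorem, $\int|\mathsf R_sx|^2ds\le\pi M^2|x|^2$, and the same holds for $\mathsf R_s^*$. Fourier inversion gives
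$$t^2\langle S(t)x,y\rangle=\frac1\pi\int e^{ist}\langle\mathsf R_s\mathsf R_sx,\mathsf R_s^*y\rangle\,ds,\qquad t>0 .$$
Consequently
$$\|(t+h)^2S(t+h)-t^2S(t)\|\le2M^2q(h),\qquad q(h)=\sup_{s>0}|\sin(sh/2)|\,\|\mathsf R_s\|.$$
Thus $\mu\to0$ along any sequence $h\downarrow0$ on which $q\to0$. If every $\Sigma_\delta$ is bounded, then $q(h)\to0$, which proves (a). In case (b), there is a $c>0$ with $q(2h)>c$ for all small $h$, and we take $\delta=c/(2M)$. ∎

Let $\mathcal H$ be the complex sequence space $\ell^2$, regarded as a real Hilbert space.

**Lemma 4.2.** *For each $\delta>0$ there is a $\Delta>0$ with the following property. Let $s_n\in\Sigma_\delta$, $n\ge1$, satisfy $s_1\ge\Delta$ and $s_{n+1}-s_n\ge\Delta$, and let $D={\rm diag}(is_n)$. Then there are $B\in\mathcal L(X)$ and an isomorphic embedding $\mathcal E:\mathcal H\to X$ such that*
$$\mathcal E\mathcal D(D)\subset\mathcal D(A),\qquad(A+B)\mathcal E=\mathcal ED\ \text{ on }\mathcal D(D).$$

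PROOF: Put $a=\delta/M$, $b=\delta/(12M^2)$ and $\Delta=4\pi/b$. Extend the sequence by $s_{-n}=-s_n$. The mean value theorem of Montgomery and Vaughan [12] states that, for $\Delta$-separated frequencies and finite sums,
$$\Big|\int_0^l\Big|\sum z_ne^{\pm is_nt}\Big|^2dt-l\sum|z_n|^2\Big|\le\frac{2\pi}\Delta\sum|z_n|^2 .\tag{4.1}$$
By summing over coordinates, it also holds for coefficients in a Hilbert space.

Choose unit vectors $y_n\in\mathcal D(A)$ in the complexification, with $|(A-is_n)y_n|\le1/\delta$ and $y_{-n}=\overline{y_n}$. Define
$$e_n=\frac1a\int_0^ae^{-is_nt}S(t)y_n\,dt,\qquad r_n=(A-is_n)e_n=\frac1a\int_0^ae^{-is_nt}S(t)(A-is_n)y_n\,dt .$$
Since $|e^{-is_nt}S(t)y_n-y_n|\le Mt/\delta$, we have $|e_n|\ge1/2$.

For finitely supported $\alpha=(\alpha_n)_{n\ne0}$, put $\mathcal E\alpha=\sum\alpha_ne_n$ and $\mathcal F\alpha=\sum\alpha_nr_n$. By (4.1) with $l=a$,
$$|\mathcal E\alpha|\le2M|\alpha|,\qquad|\mathcal F\alpha|\le2M|\alpha|/\delta.$$
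The identity $A\mathcal E=\mathcal ED+\mathcal F$ and Duhamel's formula give, for $0\le t\le b$,
$$|\mathcal Ee^{Dt}\alpha|\le M|\mathcal E\alpha|+2M^2t|\alpha|/\delta\le M|\mathcal E\alpha|+|\alpha|/6 .$$
By (4.1) with $l=b$, the mean square of the left side over $[0,b]$ is at least $|\alpha|^2/8$. Hence $|\mathcal E\alpha|\ge|\alpha|/(6M)$.

Extend both maps by continuity, and restrict them to sequences with $\alpha_{-n}=\overline{\alpha_n}$. They then map $\mathcal H$ into the real space $X$. Let $\Pi$ be the orthogonal projection onto the closed range of $\mathcal E$, followed by $\mathcal E^{-1}$. Put $B=-\mathcal F\Pi$. The required identity holds on finite sequences, and extends to $\mathcal D(D)$ because $A$ is closed. ∎

By a **model problem** we mean Problem CI on $\mathcal H$ with generator $D$, a one-point set $U$, zero running cost and drift $N(t)\alpha$, where $N:[0,T]\to\mathcal L(\mathcal H)$ is smooth. Its impulse cone is $K_0$, its end point set is $\{0\}\times\mathcal T$, and its impulse cost is $\ell_0$.

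**Lemma 4.3.** *A model problem with the properties in Theorem 2.2(a) or (b) gives a problem for $A$ with the same properties.*

PROOF: Take
$$K=\mathcal EK_0,\quad\Omega=\{0\}\times\Pi^{-1}\mathcal T,\quad f(t,x)=Bx+\mathcal EN(t)\Pi x,\quad\ell(t,\xi)=\ell_0(t,\Pi\xi).$$
By Lemma 4.2, $G(t,s)\mathcal E=\mathcal EG_0(t,s)$, where $G_0$ is the evolution operator of the model. Thus $\mathcal E$ is a cost-preserving bijection between the admissible triplets, and it carries movable impulses to movable impulses.

Let $Y=\mathcal E\mathcal H$. Since $\Pi^{-1}\mathcal T=\mathcal E\mathcal T+Y^\perp$, finite codimensionality and regularity carry over. For any multiplier, (2.6) gives $\psi(T)\in Y$, where $\mathcal E^*$ is injective. Hence $(\psi^0,\mathcal E^*\psi)$ is a multiplier of the model. It has the same values $\Theta_j$, because $(A+f_x)\mathcal E=\mathcal E(D+N)$. ∎

In both models every optimal impulse will be the same vector $\xi_*$, and
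$$\ell_0(t,\xi)=a(t)+\sqrt{1+|\xi-\xi_*|^2},\qquad a(t)\ge|\xi_*|.\tag{4.2}$$
This satisfies (H4), since $\sqrt{1+|\xi+\xi'-\xi_*|^2}\le|\xi_*|+\sqrt{1+|\xi+\xi'-2\xi_*|^2}$ and $\xi\mapsto\sqrt{1+|\xi|^2}$ is strictly subadditive. The derivative of $\ell_0$ in $\xi$ vanishes at $\xi_*$. Hence, if $\bar\alpha$ is the optimal state, (2.5) and (2.6) imply that
$$\psi(T)\le0\quad\text{on}\quad\mathcal Y=\sum_jG_0(T,\bar\tau_j)K_0-(\mathcal T-\bar\alpha(T)).\tag{4.3}$$

COMPLETION OF THE PROOF OF THEOREM 2.2(b): Take $\delta$ from Lemma 4.1(b) and $\Delta$ from Lemma 4.2. Let $\{s_n\}$ be a maximal $\Delta$-separated subset of the unbounded set $\Sigma_\delta\cap[\Delta,\infty)$.

Let $h>0$ be small, with $h\Delta\le\delta$. The number $s$ of Lemma 4.1(b) exceeds $2\Delta$, so it lies within $\Delta$ of some $s_n$. Thus there is an $h_0\in(0,1)$ such that
$$\sup_n|\sin s_nh|>\delta,\qquad0<h\le h_0.\tag{4.4}$$

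Take $T=2$ and $N=0$, and let $K_0$ be the subspace of real sequences. With $c_n=2^{-n}e^{-s_n}$, put
$$\mathcal T=\{\alpha:\ e^{-is_n}\alpha_n-c_n\in\mathcal S\text{ for all }n\},\qquad\mathcal S=\{\zeta\in\mathbb C:|{\rm Im}\,\zeta|\le\delta\,{\rm Re}\,\zeta\}.$$
Use (4.2) with $\xi_*=(c_n)\in\mathcal D(D)$ and $a(t)=2+(t-1-h_0/2)^2$.

The impulse $\xi_*$ at time $1$ is admissible and costs $3+h_0^2/4$. At least one impulse is needed, and two or more cost at least $6$. A single impulse $\xi$ at time $1+h$ can be as cheap only if $0\le h\le h_0$. Its admissibility requires $\xi_ne^{-is_nh}\in\mathcal S\setminus\{0\}$, and hence $|\sin s_nh|\le\delta$, for all $n$. By (4.4), $h=0$. So the stated impulse is the unique optimum.

Given $\zeta\in\mathcal H$, put $\xi_n=(1+1/\delta)|\zeta_n|$. Then $\xi_n-\zeta_n\in\mathcal S$, and so
$$e^D\zeta=e^D\xi-e^D(\xi-\zeta)\in\mathcal Y.$$
Both terms have norm at most $C|\zeta|$. Thus the triplet is regular and $\mathcal Y=\mathcal H$. By (4.3), every multiplier has $\psi=0$ and $\psi^0<0$. Then
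$$\Theta_1=-\psi^0a'(1)=\psi^0h_0<0,$$
contrary to (2.7). Lemma 4.3 finishes the proof. ∎

In case (a) the frequencies may be very sparse, and then Theorem 2.1(ii) rules out a regular example. We shall force two impulse times onto a smooth curve that avoids all the recurrences.

COMPLETION OF THE PROOF OF THEOREM 2.2(a): Choose $s_n$ in an unbounded set $\Sigma_\delta$, subject to the gap condition of Lemma 4.2. Let $\sigma_n$ be the least multiple of $2\pi$ not below $s_{2n+1}$, and $\sigma_n'$ the least odd multiple of $\pi$ not below $s_{2n+2}$. We take $s_n$ to grow so fast that
$$e^{\sigma_n}\le\sigma_n'\le\sigma_{n+1},\qquad n\ge1.$$

*Step 1: the curve.* Let $\varrho$ be smooth and nondecreasing, equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[1,\infty)$. Put $d_n=\pi/\sigma_n'$ and
$$\vartheta(h)=\sum_n(d_n-d_{n+1})\,\varrho(\sigma_nh/\pi).$$
This function is $C^\infty$, because $\sum d_n\sigma_n^k<\infty$ for every $k$. It vanishes for $h\le0$.

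Let $h_1>0$ and $h_2=h_1+\vartheta(h_1)$. We claim that, for some $n$,
$$h_2-h_1=\pi/\sigma_n',\qquad\text{or}\qquad\cos\sigma_nh_1\le0\ \text{ and }\ \cos\sigma_nh_2\le0.\tag{4.5}$$
Let $n$ be the first index with $\sigma_nh_1\ge\pi/2$. Then $\varrho(\sigma_kh_1/\pi)$ is $0$ for $k<n$ and $1$ for $k>n$. If $\sigma_nh_1\ge\pi$, then $\vartheta(h_1)=d_n$. Otherwise, since $0\le\sigma_n\vartheta(h_1)\le\sigma_nd_n\le\pi/2$, both $\sigma_nh_1$ and $\sigma_nh_2$ lie in $[\pi/2,3\pi/2]$. This proves the claim.

*Step 2: the model.* Regard the first two complex coordinates of $\mathcal H$ as $(y,z)\in\mathbb R\times\mathbb R^3$. Group the others into pairs $(\zeta_n,\zeta_n')$. Take $T=3$. Fix $\varphi\in C_c^\infty(-1/2,1/2)$, equal to $1$ near $0$, and put
$$\gamma(t)=\varphi(t-1)\big(1,\,0,\,t-1+\vartheta(t-1)\big)+\varphi(t-2)\big(0,\,1,\,2-t\big).$$
Since the frequencies were changed by bounded amounts, there is a smooth $N(\cdot)$ for which the equation between impulses reads
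$$\dot y=0,\qquad\dot z=-\gamma'(t)y,\qquad\dot\zeta_n=i\sigma_n\zeta_n,\qquad\dot\zeta_n'=i\sigma_n'\zeta_n' .$$
With $c_n=2^{-n}e^{-\sigma_n'}$, define
$$K_0=\{z=0,\ \zeta_n=\zeta_n'\in[0,\infty)\text{ for all }n\},$$
$$\mathcal T=\{z=(1,1,0),\ {\rm Re}\,\zeta_n\ge2c_n+2|\zeta_n'|\text{ for all }n\}.$$
The coordinate $y$ is free in both sets. Let $\xi_*\in K_0\cap\mathcal D(D)$ have $y=1$ and $\zeta_n=\zeta_n'=c_n$. Use (4.2) with $a(t)=12-t$.

*Step 3: the optimum.* Impulses with $y$-components $\eta_j$ produce $z(3)=\sum\eta_j\gamma(\tau_j)$. The first two coordinates of the target therefore require an impulse in $(1/2,3/2)$ and another in $(3/2,5/2)$.

Suppose that there are exactly two impulses, at times $1+h_1$ and $2+h_2$. Then $\eta_j\varphi(h_j)=1$, and the third coordinate gives
$$h_2=h_1+\vartheta(h_1).$$
Let $a_n,b_n\ge0$ be their components in the $n$-th pair. At time $3$,
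$$\zeta_n=a_ne^{-i\sigma_nh_1}+b_ne^{-i\sigma_nh_2},\qquad\zeta_n'=a_ne^{-i\sigma_n'h_1}-b_ne^{-i\sigma_n'h_2}.$$
If the first alternative in (4.5) holds, then $|\zeta_n'|=a_n+b_n\ge{\rm Re}\,\zeta_n$. If the second holds, then ${\rm Re}\,\zeta_n\le0$. Either way the target is missed. Hence $h_1\le0$ and $h_2=h_1$, and the cost is at least $23-2h_1$.

The impulses $\xi_*$ at times $1$ and $2$ give $(\zeta_n,\zeta_n')=(2c_n,0)$, so they are admissible. They cost $23$, while three or more impulses cost at least $30$. They are therefore the unique optimum.

*Step 4: the multipliers.* Since $\gamma_3(1)=\gamma_3(2)=0$, the set $\mathcal Y$ lies in the hyperplane $\{z_3=0\}$. Conversely, take a vector $(y,z,(\zeta_n,\zeta_n'))$ in this hyperplane. Use impulses at times $1$ and $2$ with $\eta_j=z_j$ and $a_n=b_n=|\zeta_n|+|\zeta_n'|$. From their contribution at time $3$, subtract
$$\big(z_1+z_2-y,\ 0,\ (2a_n-\zeta_n,-\zeta_n')\big)\in\mathcal T-\bar\alpha(3).$$
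The result is the given vector, and all terms are bounded by a constant times its norm. So $\mathcal Y$ is the whole hyperplane, and the triplet is finite codimensional.

By (4.3), $\psi(3)$ is the functional $pz_3$ for some $p\in\mathbb R$. The $z$-component of $\psi(t)$ is then $(0,0,p)$ for all $t$, and its oscillator components vanish. Since $\gamma_3'(1)=1$, $\gamma_3'(2)=-1$ and $a'=-1$,
$$\Theta_1=\psi^0-p,\qquad\Theta_2=\psi^0+p .$$
If both are nonnegative, then $\psi^0\ge|p|$. As $\psi^0\le0$, the pair $(\psi^0,\psi)$ is zero. Lemma 4.3 finishes the proof. ∎
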